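\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\itemi}{($i$)}
\newcommand{\ii}{($ii$)}
\newcommand{\iii}{($iii$)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Optimal Control on Positive Cones\\ with Indefinite Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Pates and Rantzer solved a class of optimal control problems on cones, assuming invariance, linearity of a one-step minimum, and a strictly positive stage cost. We keep the first two assumptions and replace the third by the existence of a non-negative linear storage function. The cost may then be semi-definite or take both signs, and its series is summed by Ces\`aro averaging, which agrees with the ordinary sum whenever that exists. No stabilizability or detectability is assumed. If the optimal cost is finite at every state, then it is linear, it solves the Bellman equation, it is the vanishing discount limit, and it is the value of one explicit convex program. Boundedness of the program is equivalent to this finiteness. A second theorem covers proper cones on which some states have infinite cost. Examples include indefinite linear quadratic control of second moments and long-run average cost. Counterexamples show that neither the averaging nor the storage assumption can be omitted.
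\end{abstract}

\section*{Notation}

The dual of a convex cone $\cP$ is denoted $\cP^*$. We call $\cP$ proper if it is also closed and pointed with non-empty interior. For $\cP\subseteq\R^{n+m}$ we write
\[
\cK=\{x\in\R^n:(x,u)\in\cP\text{ for some }u\},
\]
so that $\cK^*=\{\lambda:(\lambda,0)\in\cP^*\}$. For vectors, $\lambda\preceq\lambda'$ means $\lambda'-\lambda\in\cK^*$. A face of a convex cone is a convex subcone that contains both terms of any sum of two cone elements lying in it. Distinct nested faces have different dimensions \cite[Corollary~18.1.3]{rock}.

\section{Introduction}

The subject of this paper is the problem
\begin{align}
\text{Minimize}\quad&\sum_{t=0}^\infty[s^\top x(t)+r^\top u(t)]\text{ over }\{u(t)\}_{t=0}^\infty\label{eq:problem}\\
\text{subject to}\quad&x(t+1)=Ax(t)+Bu(t),\notag\\
&(x(t),u(t))\in\cP,\quad x(0)=x_0,\notag
\end{align}
where $\cP$ is a convex cone. Since the terms may have either sign, the objective is understood as
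\begin{equation}\label{eq:cesaro}
\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\sum_{t=0}^{k-1}[s^\top x(t)+r^\top u(t)].
\end{equation}
This is the ordinary sum if the series converges or tends to $+\infty$, and in particular if the terms are non-negative.

Pates and Rantzer \cite[Theorem~1]{pr} considered proper cones and invariant dynamics for which minimizing a linear function of $u$ leaves a linear function of $x$. For $(s,r)$ in the interior of $\cP^*$, they proved that finiteness of \eqref{eq:problem}, solvability of a Riccati-type equation, and boundedness of a convex program are equivalent, and that the optimal cost is linear. The interior assumption forces every trajectory of finite cost to converge to zero. Without it, the equation can have a continuum of solutions. The optimal cost need not be the greatest or the least of them, and both value iteration and the convex program can return the wrong one (Section~\ref{sec:poly}).

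Subsequent work has relaxed this assumption within the class of non-negative costs. See \cite{lr,lb} for the positive orthant. The closest result on general cones is due to Al Ahdab and Leth \cite{al}, in a stochastic setting. They characterize the optimum through the least fixed point, and obtain a convex program under a finite-step observability assumption. For costs of both signs, Vladu, Megretski and Rantzer \cite{vmr} characterize when a linear storage function exists on a cone, in continuous time. The free-endpoint optimal cost has been studied for particular cones. For deterministic continuous-time linear quadratic control it was found in \cite{trentelman} under controllability and in \cite{vsb} under stabilizability. For stochastic shortest path problems, \cite{by} shows that the upper limit of the partial sums may fail to satisfy the Bellman equation.

Our aim is to solve \eqref{eq:problem} on all the cones of \cite{pr}, for every cost that is dissipative in the sense of Willems \cite{willems} with a non-negative linear storage function. This includes all non-negative costs, observable or not. The linearity assumption of \cite{pr} is kept, but its minimum need not be attained, and in the main theorem the cone need not be closed or pointed.

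Several ideas come from Markov decision theory. The criterion \eqref{eq:cesaro} is the total reward criterion of \cite{tv}. The first two constraints of our program follow the two-level linear programs for multichain problems \cite{df,hk}, and the use of limits of occupation measures is as in \cite{rv}. In that theory the state is a probability distribution, so it stays bounded. Here states can grow without being penalized, and the order need not be a lattice. We handle this by passing to a face of $\cK^*$ that is generated by $n$ steps of value iteration.

\section{Main Result}

\begin{thm}\label{thm:main}
Let $\cP\subseteq\R^{n+m}$ be a convex cone for which $\cK$ has non-empty interior. Assume the following.
\begin{itemize}
\item[(A1)] $Ax+Bu\in\cK$ for all $(x,u)\in\cP$.
\item[(A2)] For each $(\eta,\mu)\in\cP^*$ there is a vector $\phi(\mu)$ with
\[
\inf_{u:(x,u)\in\cP}\mu^\top u=\phi(\mu)^\top x\qquad\text{for all }x\in\cK.
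\]
\item[(A3)] There is a $q\in\cK^*$ with $(s_q,r_q):=(s+q-A^\top q,\;r-B^\top q)\in\cP^*$.
\end{itemize}
Then the following are equivalent.
\begin{itemize}
\item[\itemi] The value of \eqref{eq:problem} is finite for every $x_0\in\cK$.
\item[\ii] For all $\alpha<1$ sufficiently close to $1$, the equation
\begin{equation}\label{eq:disc}
\lambda=s+\alpha A^\top\lambda+\phi(r+\alpha B^\top\lambda)
\end{equation}
has a solution $\lambda\succeq-q$, and these solutions can be chosen to stay bounded as $\alpha\uparrow1$.
\item[\iii] For every $x_0\in\cK$, the value of the following convex program is finite, where $\nu_0=0$ and $k$ runs through $0,\dots,n-1$:
\begin{align}
\text{Maximize }\;&\lambda^\top x_0\text{ over }\lambda\succeq-q,\ \nu_1,\dots,\nu_n\in\R^n,\ \tau\ge0\notag\\
\text{subject to }\;&(s+A^\top\lambda-\lambda,\;r+B^\top\lambda)\in\cP^*,\label{eq:c1}\\
&(\tau s_q+A^\top\nu_n-\nu_n-\lambda,\;\tau r_q+B^\top\nu_n)\in\cP^*,\label{eq:c2}\\
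&(\tau(s_q+q)+A^\top\nu_k-\nu_{k+1},\;\tau r_q+B^\top\nu_k)\in\cP^*.\label{eq:c3}
\end{align}
\end{itemize}
When these hold, \eqref{eq:disc} has a least solution $\lambda_\alpha\succeq-q$ for $\alpha$ close to $1$. The limit $\lambda_*=\lim_{\alpha\uparrow1}\lambda_\alpha$ exists and satisfies
\begin{equation}\label{eq:ric}
\lambda_*=s+A^\top\lambda_*+\phi(r+B^\top\lambda_*),
\end{equation}
and the infimum in \itemi{} and the supremum in \iii{} both equal $\lambda_*^\top x_0$. The same value results if $\limsup$ is replaced by $\liminf$ in \eqref{eq:cesaro}, or if the average in \eqref{eq:cesaro} is minimized for each $N$ before letting $N\to\infty$.
\end{thm}

\begin{proof}
Write $y=Ax+Bu$ and
\[
c(x,u)=s_q^\top x+r_q^\top u=s^\top x+r^\top u+q^\top x-q^\top y,
\]
which is non-negative on $\cP$. Along a trajectory, put $c(t)=c(x(t),u(t))$ and
\[
S_k=\sum_{t<k}c(t)+q^\top x(k)\ge0,\qquad M_N=\frac1N\sum_{k<N}S_k.
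\]
The average in \eqref{eq:cesaro} is $M_N-q^\top x_0$. Let $V_N(x_0)$, $V^-(x_0)$ and $V^+(x_0)$ be the infima over trajectories of $M_N$, $\liminf M_N$ and $\limsup M_N$. With $p=\lambda+q$, the constraints \eqref{eq:c1}--\eqref{eq:c3} say that on $\cP$
\begin{align}
p^\top x&\le c+p^\top y,\label{eq:d1}\\
p^\top x&\le q^\top x+\tau c+\nu_n^\top(y-x),\label{eq:d2}\\
\nu_{k+1}^\top x&\le\tau(c+q^\top x)+\nu_k^\top y.\label{eq:d3}
\end{align}
Call $p\succeq0$ \emph{feasible} if these hold for some $\nu_1,\dots,\nu_n$ and $\tau\ge0$. Let $v(x_0)$ be the supremum of $p^\top x_0$ over feasible $p$. Note that $p=0$ is feasible.

\emph{An invariant face.} For $\tau\ge0$ and $p\succeq0$, the function $\tau c+p^\top y$ is non-negative on $\cP$ by (A1). By (A2) there is therefore a vector $T(\tau,p)\succeq0$ with
\[
T(\tau,p)^\top x=\inf_{u:(x,u)\in\cP}[\tau c(x,u)+p^\top y],\qquad x\in\cK.
\]
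The map $T$ is monotone, positively homogeneous and superadditive in $(\tau,p)$. Define the increasing sequence
\begin{equation}\label{eq:g}
g_0=0,\qquad g_{k+1}=q+T(1,g_k).
\end{equation}
The faces $\{p:0\preceq p\preceq\kappa g_k\text{ for some }\kappa\}$ of $\cK^*$ are nested. Counting dimensions, two consecutive ones coincide, so $g_{k+1}\preceq\kappa g_k$ for some $k\le n$ and $\kappa\ge1$. This inequality propagates, since it gives $g_{k+2}\preceq q+T(\kappa,\kappa g_k)\preceq\kappa g_{k+1}$. Hence $g_{n+1}\preceq\kappa g_n$.

Let $g=g_n$, let $\Phi$ be the corresponding face, and let $W=\Phi-\Phi$. Then $\Phi=W\cap\cK^*$ is a proper cone in $W$ with $g$ in its interior. Moreover
\[
q\in\Phi,\qquad T(\tau,p)\in\Phi\quad\text{for all }\tau\ge0,\ p\in\Phi,
\]
because $q\preceq g$ and $T(\tau,p)$ is bounded by a multiple of $T(1,g)\preceq g_{n+1}$.

\emph{The discounted equation.} For $0<\alpha<1$, let
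\[
F_\alpha(p)=(1-\alpha)q+\alpha T(1,p).
\]
The substitution $p=q+\alpha\lambda$ identifies solutions $\lambda\succeq-q$ of \eqref{eq:disc} with fixed points $p\succeq0$ of $F_\alpha$. The iterates $p_{\alpha,k}=F_\alpha^k(0)$ increase and lie in $\Phi$. They are bounded above by any $p\succeq0$ with $F_\alpha(p)\preceq p$. By induction, $p_{\alpha,k}\succeq(1-\alpha)\alpha^kg_k$.

If the iterates are bounded, they thus converge to a point $p_\alpha$ in the interior of $\Phi$ relative to $W$. Monotonicity gives $p_\alpha\preceq F_\alpha(p_\alpha)$. For $0<\theta<1$ we have $p_{\alpha,k}\succeq\theta p_\alpha$ for large $k$, and so $p_\alpha\succeq F_\alpha(\theta p_\alpha)\succeq\theta F_\alpha(p_\alpha)$. Hence $p_\alpha$ is the least fixed point in $\cK^*$. It follows that \ii{} holds exactly when $p_{\alpha,k}$ is bounded uniformly in $k$ and in $\alpha$ near $1$.

\itemi{}$\implies$\iii{}: We show that
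\begin{equation}\label{eq:lower}
v(x_0)\le\liminf_{N\to\infty}V_N(x_0)\le V^-(x_0).
\end{equation}
The second inequality is immediate. For the first, take a feasible $p$, any trajectory, a large $N$ and $j=\lceil\sqrt N\rceil$. Each of $S_{N-j},\dots,S_{N-1}$ is at least $\sum_{t<N-j}c(t)$. Therefore
\[
\sum_{t<N-j}c(t)\le\frac{NM_N}{j},\qquad\sum_{t<N-j}[c(t)+q^\top x(t)]\le2NM_N.
\]
Divide the last $nj$ times before $N-j$ into $j$ blocks of length $n$. On one block, say the one starting at $N'$, the sum of $c+q^\top x$ is at most $2NM_N/j$. By \eqref{eq:d3}, $\nu_n^\top x(N')\le2\tau NM_N/j$. Summing \eqref{eq:d1} and then \eqref{eq:d2} along the trajectory gives
\begin{align*}
N'p^\top x_0&\le\sum_{k<N'}\Big[\sum_{t<k}c(t)+p^\top x(k)\Big]\\
&\le\sum_{k<N'}S_k+\tau\sum_{t<N'}c(t)+\nu_n^\top(x(N')-x_0)\\
&\le(1+3\tau/j)NM_N-\nu_n^\top x_0.
\end{align*}
Since $N'\ge N-(n+1)j$, we get $M_N\ge p^\top x_0-o(1)$ uniformly over trajectories. This proves \eqref{eq:lower}.

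\iii{}$\implies$\ii{}: The following claim supplies feasible points.

\emph{Claim.} Suppose that $\alpha_j\uparrow1$, and that $p_j\in\Phi$ satisfies $p_j\preceq F_{\alpha_j}(p_j)$. Suppose also that $\theta_j\ge0$, $\theta_j\to\theta<1$ and $\theta_jp_j\to p$. Then $p$ is feasible.

On $\cP$ we have
\begin{equation}\label{eq:sub}
p_j^\top x\le(1-\alpha_j)q^\top x+\alpha_jc+\alpha_jp_j^\top y.
\end{equation}
Multiplying by $\theta_j$ and passing to the limit gives \eqref{eq:d1}. Next, rearrange \eqref{eq:sub}, and sum over $k<n$ the inequalities $g_{k+1}^\top x\le q^\top x+c+g_k^\top y$. The results are
\begin{align*}
p_j^\top x&\le q^\top x+\frac{\alpha_j}{1-\alpha_j}\big[c+p_j^\top(y-x)\big],\\
g^\top x&\le n(q^\top x+c)+(g_0+\dots+g_{n-1})^\top(y-x).
\end{align*}
As $g$ is interior to $\Phi$, we have $p\preceq\theta_jp_j+\epsilon_jg$ with $0\le\epsilon_j\to0$. Fix $j$ with $\theta_j+n\epsilon_j\le1$, and add the two inequalities with weights $\theta_j$ and $\epsilon_j$. This yields \eqref{eq:d2} for some $\tau\ge0$ and $\nu_n\in\Phi$. Increase $\tau$ until $\nu_n\preceq\tau g$, which preserves \eqref{eq:d2}. Then \eqref{eq:d3} holds with $\nu_k=\tau g_k$ for $k<n$, and the claim is proved.

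If \ii{} fails, there are iterates $p_j=p_{\alpha_j,k_j}$ with $\alpha_j\uparrow1$, $|p_j|\to\infty$ and $p_j/|p_j|\to\bar p\ne0$. The claim with $\theta_j=\beta/|p_j|$ shows that
\begin{equation}\label{eq:ray}
\beta\bar p\text{ is feasible for every }\beta\ge0.
\end{equation}
Since $\bar p^\top x_0>0$ in the interior of $\cK$, statement \iii{} fails.

\ii{}$\implies$\itemi{}: Let $p$ be any cluster point of $p_\alpha$ as $\alpha\uparrow1$. Lemma~\ref{lem:upper} below gives $V^+(x_0)\le p^\top x_0$, which proves \itemi{}.

It remains to identify the value. By the claim, $\theta p$ is feasible for all $0\le\theta<1$. Combining this with \eqref{eq:lower},
\[
p^\top x_0\le v(x_0)\le\liminf_{N\to\infty}V_N(x_0)\le V^-(x_0)\le V^+(x_0)\le p^\top x_0.
\]
Also $\limsup_NV_N\le V^+$. So all these quantities agree, and the cluster point is unique. Hence $\lambda_\alpha=(p_\alpha-q)/\alpha$ converges to $\lambda_*=p-q$. Finally, the cost \eqref{eq:cesaro} of a trajectory equals its first stage cost plus the cost \eqref{eq:cesaro} of its tail. The optimal cost $\lambda_*^\top x$ therefore satisfies the Bellman equation, which is \eqref{eq:ric} by (A2).
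\end{proof}

The step left open above is to turn discounted solutions into a single trajectory that is nearly optimal over all long horizons.

\begin{lem}\label{lem:upper}
Assume (A1)--(A3), and use the notation of the preceding proof. If $p_{\alpha_j}$ exists and converges to $p$ along a sequence $\alpha_j\uparrow1$, then $V^+(x_0)\le p^\top x_0$ for all $x_0\in\cK$.
\end{lem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

When the conditions of Theorem~\ref{thm:main} fail, some initial states may still have finite cost. On proper cones these can be treated by a finite sequence of facial reductions, in the spirit of \cite{bw}.

\begin{thm}\label{thm:face}
Let $\cP$ be proper and assume (A1)--(A3). The states at which \eqref{eq:problem} has finite value form a face $\cD$ of $\cK$, and the value is linear on $\cD$. If $\cD\neq\{0\}$, it is given by Theorem~\ref{thm:main}, applied in the span of $\cD$ to the cone
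\[
\cP_\cD=\{(x,u)\in\cP:x\in\cD,\ Ax+Bu\in\cD\}.
\]
\end{thm}

\begin{proof}
Let $U(x)=\{u:(x,u)\in\cP\}$. We first show that
\begin{equation}\label{eq:add}
U(x+z)=U(x)+U(z),\qquad x,z\in\cK.
\end{equation}
The right side is contained in the left, and it is closed because $\cP$ is closed and pointed. If some $u\in U(x+z)$ lies outside it, there is a $\mu$ with
\[
\mu^\top u<\inf\mu^\top U(x)+\inf\mu^\top U(z).
\]
Then $\mu\in U(0)^*$. This cone is the closure of the projection of $\cP^*$ on its second component. Take $(\eta_0,\mu_0)$ in the interior of $\cP^*$. For $\epsilon>0$, the vector $\mu+\epsilon\mu_0$ belongs to the projection itself. For small $\epsilon$ it still satisfies the strict inequality, since $\mu_0$ is bounded below on $U(x)$ and $U(z)$. This contradicts (A2).

Now let $\cD$ be any face containing all states of finite value, starting with $\cD=\cK$. Trajectories of finite cost stay in $\cD$. If $\cD=\{0\}$ we are done, since the value at $0$ is $0$. Otherwise, \eqref{eq:add} and (A1) show that the states $x\in\cD$ with a successor in $\cD$ form a face. If it is smaller than $\cD$, replace $\cD$ by it.

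If it equals $\cD$, then $\cP_\cD$ projects onto $\cD$ and satisfies (A1) and (A3). Its fibres inherit \eqref{eq:add}. The infimum in (A2) is therefore finite, additive and positively homogeneous on $\cD$, and so it is linear. Thus Theorem~\ref{thm:main} applies. Either the value is finite and linear on $\cD$, or \eqref{eq:ray} provides a $\bar p$ that is non-negative and not identically zero on $\cD$. In the latter case \eqref{eq:lower} shows that the value is infinite wherever $\bar p^\top x>0$, and we replace $\cD$ by $\{x\in\cD:\bar p^\top x=0\}$. Each replacement lowers the dimension, so there are at most $n$ of them.
\end{proof}

For non-negative costs, the discount factor can be eliminated from \ii{}.

\begin{cor}\label{cor}
In Theorem~\ref{thm:main}, let $(s,r)\in\cP^*$ and $q=0$. Then \itemi{}--\iii{} hold if and only if \eqref{eq:ric} has a solution in $\cK^*$, and $\lambda_*$ is the least such solution. If moreover $\cP$ is proper and the infimum in (A2) is attained for $\mu=r+B^\top\lambda_*$ and all $x\in\cK$, then some linear feedback $u=Lx$ is optimal.
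\end{cor}

\begin{proof}
A solution $\bar\lambda\succeq0$ satisfies $F_\alpha(\bar\lambda)=\alpha\bar\lambda\preceq\bar\lambda$. Hence $p_\alpha\preceq\bar\lambda$, so \ii{} holds and $\lambda_*\preceq\bar\lambda$. The converse is part of Theorem~\ref{thm:main}.

For the feedback, minimize lexicographically over $U(x)$ first $\mu^\top u$, then $\mu_0^\top u$ with $\mu_0$ as in the last proof, and then the coordinates of $u$. The minimizer exists because $\mu_0$ has compact sublevel sets on $U(x)$. It is positively homogeneous in $x$ and additive by \eqref{eq:add}, so it is linear. Under this feedback the partial sums of the cost equal $\lambda_*^\top x_0-\lambda_*^\top x(k)\le\lambda_*^\top x_0$.
\end{proof}

The least-solution characterization is familiar from \cite{strauch,al}, and additive selections of set-valued maps are classical (see \cite{smajdor}). The new point for non-negative costs is that the convex program is exact without observability.

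If $(s,r)$ is interior to $\cP^*$, then \eqref{eq:c2} and \eqref{eq:c3} hold for any $\lambda$ with $q=0$, all $\nu_k=0$ and $\tau$ large. Only \eqref{eq:c1} remains, and Theorem~\ref{thm:main} with Corollary~\ref{cor} gives back \cite[Theorem~1]{pr}.

\section{Examples}

\subsection{An Indefinite Linear Quadratic Regulator}

Let $\cP$ be the cone of positive semi-definite matrices $Z$, with the upper left $d\times d$ block $X$ as the state. Consider the dynamics and stage cost
\[
X(t+1)=\sum_i\begin{bmatrix}F_i&G_i\end{bmatrix}Z(t)\begin{bmatrix}F_i&G_i\end{bmatrix}^\top,\qquad\tr(RZ(t)),
\]
where $R$ is symmetric. These describe the second moments of a linear system with multiplicative noise and possibly randomized inputs. Assumption (A1) is clear, and (A2) is the Schur complement formula \cite[Section~3.1]{pr}. Put
\[
\mathcal{A}(\Lambda)=\sum_i\begin{bmatrix}F_i&G_i\end{bmatrix}^\top\Lambda\begin{bmatrix}F_i&G_i\end{bmatrix},\qquad\mathcal{E}(\Lambda)=\diag(\Lambda,0).
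\]
Then (A3) asks for a $Q\succeq0$ with $R_Q:=R+\mathcal{E}(Q)-\mathcal{A}(Q)\succeq0$.

The proof of Theorem~\ref{thm:main} uses $n$ in \eqref{eq:c3} only as a bound on the number of steps in a strictly increasing chain of faces of $\cK^*$. Here that number is at most $d$. With $Y_0=0$ and $k=0,\dots,d-1$, we obtain the semi-definite program
\begin{align*}
\text{Maximize }\;&\tr(\Lambda X_0)\text{ over }\Lambda\succeq-Q,\ Y_1,\dots,Y_d,\ \tau\ge0\\
\text{subject to }\;&R+\mathcal{A}(\Lambda)-\mathcal{E}(\Lambda)\succeq0,\\
&\tau R_Q+\mathcal{A}(Y_d)-\mathcal{E}(Y_d+\Lambda)\succeq0,\\
&\tau(R_Q+\mathcal{E}(Q))+\mathcal{A}(Y_k)-\mathcal{E}(Y_{k+1})\succeq0.
\end{align*}
It is bounded for all $X_0\succeq0$ exactly when the free-endpoint optimal cost is finite for all $X_0\succeq0$, and then the two values agree. Neither stabilizability, detectability nor an invertible input weight is required. The first matrix inequality is the familiar one from the problem with stabilizing controls, whose continuous-time version is treated in \cite{rz}.

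\subsection{Two Problems on Polyhedral Cones}\label{sec:poly}

Let $\cP=\{(x_1,x_2,u):0\le u\le x_1,\ x_2\ge0\}$, with stage cost $2x_2-u$ and
\[
x_1(t+1)=x_1(t)-u(t),\qquad x_2(t+1)=u(t).
\]
Each unit of input earns $1$ now and costs $2$ one step later. Assumptions (A1)--(A3) hold with $q=(1,0)$. The series always converges, to $2x_2(0)+\sum_tu(t)$, so $\lambda_*=(0,2)$.

Equation \eqref{eq:ric} is solved by $(\lambda_1,2)$ for every $\lambda_1\le1$. Value iteration from zero stops at $(-1,2)$, while the program with only the constraint \eqref{eq:c1} returns $(1,2)$. The constraint \eqref{eq:c2} corrects this, since at $(x_1,x_2,u)=(1,0,0)$ it reads $\lambda_1\le0$.

The constraints \eqref{eq:c3} are needed too, even for non-negative costs. Take $x(t+1)=2x(t)-u(t)$ with $0\le u\le2x$, stage cost $u$ and $q=0$. The optimal cost is zero, yet $\lambda=\nu_1=\tau=2$ satisfies \eqref{eq:c1} and \eqref{eq:c2}.

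\subsection{Long-Run Average Cost}

Assume (A1) and (A2), take any $q\in\cK^*$, and set $(s,r)=(A^\top q-q,B^\top q)$. Then (A3) holds with $(s_q,r_q)=0$, and up to the constant $q^\top x_0$ the objective is
\[
\limsup_{N\to\infty}\frac1N\sum_{t<N}q^\top x(t).
\]
If the optimal average is finite at every state, it is therefore linear in $x_0$. It is also the limit of the optimal $N$-step averages. When $q$ is interior to $\cK^*$, the constraints \eqref{eq:c3} can be met by increasing $\tau$, and the optimal average is the value of
\begin{align*}
\text{Maximize }\;&p^\top x_0\text{ over }p\succeq0,\ \nu\in\R^n\\
\text{subject to }\;&(A^\top p-p,\;B^\top p)\in\cP^*,\\
&(q+A^\top\nu-\nu-p,\;B^\top\nu)\in\cP^*.
\end{align*}
For finite Markov decision processes this is the linear program of \cite{df,hk}. Here it holds on any cone satisfying (A2), without conservation of mass or bounded inputs.

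\subsection{The Role of the Assumptions}

The first two examples have no effective input, and $\Pi$ swaps the coordinates of $\R^2$.

\emph{Averaging is needed.} Let $x(t+1)=\Pi x(t)$ on $\R^2_+$ with stage cost $x_1-x_2$. Assumption (A3) holds with $q=(0,1)$. The partial sums alternate between $0$ and $\xi=x_1(0)-x_2(0)$. Their upper limit $\max\{\xi,0\}$ is not linear, whereas \eqref{eq:cesaro} equals $\xi/2$.

\emph{Assumption (A3) cannot be omitted.} On $\R^2_+\times\R^2_+$, let $a(t+1)=\Pi a(t)$ and $b(t+1)=\Pi(a(t)+b(t))$, with stage cost $b_1-b_2$. The value is finite at every state. For $b(0)=0$ the stage costs are $(-1)^tt\xi$, where $\xi=a_1(0)-a_2(0)$. The averages in \eqref{eq:cesaro} vanish for even $N$ and tend to $-\xi/2$ for odd $N$. So the value $\max\{0,-\xi/2\}$ is not linear.

\emph{The reduction in Theorem~\ref{thm:face} is needed.} Let
\[
\cP=\{(x,u)\in\R^2_+\times\R^2_+:u_1u_2\ge x_1^2\},
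\]
with $x_1(t+1)=0$, $x_2(t+1)=x_2(t)+u_1(t)$, stage cost $x_2$ and $q=0$. From $x_0=(1,0)$ every trajectory has infinite cost. However \eqref{eq:c1} forces $\lambda_1\le0$, so the unreduced program has value zero there.

\section{Conclusions}

The solution of \cite{pr} extends from strictly positive costs to all costs with a non-negative linear storage function, provided that the series is summed by averaging. The Bellman equation then no longer determines the optimal cost. When that cost is finite everywhere, $n+1$ additional conic constraints select it from among the solutions. For indefinite costs we have obtained the optimal value and nearly optimal trajectories, but make no claim that the infimum is attained. We do not know whether (A3) can be weakened to a lower bound on the finite-horizon optimal costs.

\appendix

\section{Proof of Lemma~\ref{lem:upper}}\label{app}

\begin{proof}
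We build a closed auxiliary system on $W$, construct a good path for it, and then follow that path with a true trajectory.

\emph{Step 1: The auxiliary system.} Let $\pi$ be the orthogonal projection onto $W$, and let $\cC\subseteq W$ be the dual cone of $\Phi$ within $W$. It is proper in $W$ and contains $\pi\cK$. Write $z\le z'$ for $z'-z\in\cC$, and fix $e$ in the interior of $\cC$. For $z\in\cC$, define
\[
H(z)=\{(\gamma,z')\in\R\times W:\tau\gamma+f^\top z'\ge T(\tau,f)^\top z\text{ for all }\tau\ge0,\ f\in\Phi\}.
\]
The graph of $H$ is a closed convex cone. Since $T(\tau,f)\in\Phi$, we have $H(z)\subseteq\R_+\times\cC$, and $z\le z'$ implies $H(z')\subseteq H(z)$.

The function $(\tau,f)\mapsto T(\tau,f)^\top z$ is concave and positively homogeneous on $\R_+\times\Phi$. It is also upper semicontinuous. Indeed, if $(\tau_i,f_i)\to(\tau,f)$, then $T(\tau_i,f_i)$ is bounded. Any cluster point $h\in\Phi$ satisfies $h^\top x\le\tau c+f^\top y$ on $\cP$, so $T(\tau,f)-h\in W\cap\cK^*=\Phi$. A closed proper sublinear function is the support function of the non-empty set that it defines \cite[Corollary~13.2.1]{rock}. Hence $H(z)\neq\emptyset$ and
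\begin{equation}\label{eq:supp}
\inf_{(\gamma,z')\in H(z)}[\tau\gamma+f^\top z']=T(\tau,f)^\top z,\qquad\tau\ge0,\ f\in\Phi.
\end{equation}
For all other $(\tau,f)\in\R\times W$ the infimum is $-\infty$. This has two consequences.
\begin{itemize}
\item[(a)] $H(z+z')=H(z)+H(z')$. The two sides have the same support function, and the sum is closed because both terms lie in the proper cone $\R_+\times\cC$.
\item[(b)] If $x\in\cK$, $(\gamma,z')\in H(\pi x)$ and $\epsilon>0$, there is a $u$ with $(x,u)\in\cP$, $c(x,u)\le\gamma+\epsilon$ and $\pi(Ax+Bu)\le z'+\epsilon e$. Indeed, the convex set
\[
\{(c(x,u),\pi(Ax+Bu)):(x,u)\in\cP\}+(\R_+\times\cC)
\]
has the same support function as $H(\pi x)$. It therefore contains the interior of $H(\pi x)$, which includes $(\gamma+\epsilon,z'+\epsilon e)$.
\end{itemize}

A \emph{path} from $z$ is a sequence $\omega=(\gamma_t,z_t)_{t\ge0}$ with $z_0=z$ and $(\gamma_t,z_{t+1})\in H(z_t)$. Put
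\[
S_k(\omega)=\sum_{t<k}\gamma_t+q^\top z_k\ge0,\qquad M_N(\omega)=\frac1N\sum_{k<N}S_k(\omega).
\]
Paths can be added and scaled by non-negative numbers. By (a), a path from a finite sum of points of $\cC$ is a sum of paths from those points. By \eqref{eq:g} and \eqref{eq:supp}, every path satisfies
\begin{equation}\label{eq:window}
g^\top z_t\le\sum_{i=t}^{t+n-1}(\gamma_i+q^\top z_i).
\end{equation}
Since $g$ is interior to $\Phi$, this bounds $|z_t|$.

\emph{Step 2: An equilibrium with zero stage cost.} Fix $z\in\cC$ and let $\alpha=\alpha_j\ge1/2$. As $p_\alpha$ is interior to $\Phi$, the infimum \eqref{eq:supp} is attained for $(\tau,f)=(1,p_\alpha)$. Let $(\gamma_t,z_t)$ be a path from $z$ that attains it at every step. Define
\[
\Gamma_\alpha=\sum_{t\ge0}\alpha^{t+1}\gamma_t,\qquad\bar z_\alpha=(1-\alpha)\sum_{t\ge0}\alpha^tz_t.
\]
Iterating $p_\alpha=F_\alpha(p_\alpha)$ along the path gives
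\[
\Gamma_\alpha+(1-\alpha)\sum_{t\ge0}\alpha^tq^\top z_t\le p_\alpha^\top z.
\]
With \eqref{eq:window}, this shows that $\bar z_\alpha$ is well defined and that $g^\top\bar z_\alpha\le n\alpha^{-n}p_\alpha^\top z$. Since the graph of $H$ is a closed convex cone,
\[
\Big(\frac{1-\alpha}{\alpha}\Gamma_\alpha,\;\frac{\bar z_\alpha-(1-\alpha)z}{\alpha}\Big)\in H(\bar z_\alpha).
\]
Both $\Gamma_\alpha$ and $\bar z_\alpha$ stay bounded. Along a subsequence, therefore, $\bar z_\alpha\to\bar z$ with $(0,\bar z)\in H(\bar z)$. The constant path at $\bar z$ has $S_k=q^\top\bar z$ for all $k$.

\emph{Step 3: Switching to the equilibrium.} We claim that for each $z\in\cC$ and $\epsilon>0$ there is a constant $R$ with the following property. For every path $\omega$ from $e$, there is a path $\omega'$ from $z$ such that
\begin{equation}\label{eq:switch}
M_N(\omega')\le\frac RN+p^\top z+2\epsilon+2\epsilon M_N(\omega)\qquad\text{for all }N\ge1.
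\end{equation}
Choose $\alpha$ in the subsequence of Step~2 so close to $1$ that
\[
\bar z_\alpha\le\bar z+\epsilon e,\qquad\Gamma_\alpha+q^\top\bar z\le p^\top z+2\epsilon.
\]
Let $\omega_\alpha=(\gamma_t,z_t)$ be the corresponding path, and choose $l$ with $\alpha^lz_l\le\epsilon e$. The weights $w_t=(1-\alpha)\alpha^t$ for $t<l$ and $w_l=\alpha^l$ sum to one, and
\[
\sum_{t\le l}w_tz_t\le\bar z+2\epsilon e.
\]
Add $2\epsilon\omega$ to the constant path at $\bar z$, split the result using (a), and discard the part starting from the slack in this inequality. We obtain paths $\omega^t$ from $w_tz_t$ with
\[
\sum_{t\le l}S_k(\omega^t)\le q^\top\bar z+2\epsilon S_k(\omega)\qquad\text{for all }k.
\]
For each $t\le l$, follow $w_t\omega_\alpha$ for $t$ steps and then continue with $\omega^t$. Let $\omega'$ be the sum of these $l+1$ paths, so that it starts at $z$. The total cost paid before switching is
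\[
\sum_{t\le l}w_t\sum_{i<t}\gamma_i=\sum_{i<l}\alpha^{i+1}\gamma_i\le\Gamma_\alpha.
\]
Delaying a non-negative sequence cannot increase the sum of its first $N$ terms. Hence
\[
\sum_{k<N}S_k(\omega')\le\sum_{t\le l}w_t\sum_{k<t}S_k(\omega_\alpha)+N\Gamma_\alpha+\sum_{k<N}\sum_{t\le l}S_k(\omega^t).
\]
The first term on the right depends on neither $\omega$ nor $N$. Calling it $R$ proves \eqref{eq:switch}.

\emph{Step 4: A path with bounded averages.} Apply Step~3 repeatedly with $z=e$ and $\epsilon=1/4$, starting from any path $\omega_0$ from $e$. This gives paths $\omega_i$ from $e$ with
\[
M_N(\omega_i)\le C+2^{-i}M_N(\omega_0),\qquad C=2R+2p^\top e+1.
\]
By \eqref{eq:window}, the entries of $\omega_i$ at each fixed time are bounded in $i$. A diagonal subsequence converges to a path $\omega^e=(\gamma^e_t,z^e_t)$ from $e$ with $M_N(\omega^e)\le C$ for all $N$.

Now use $\omega^e$ in \eqref{eq:switch} with $z=\pi x_0$, noting that $p^\top\pi x_0=p^\top x_0$. For any $\epsilon>0$ we get a path $\omega'=(\gamma'_t,z'_t)$ from $\pi x_0$ with
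\[
\limsup_{N\to\infty}M_N(\omega')\le p^\top x_0+2\epsilon(1+C).
\]

\emph{Step 5: A true trajectory.} Let $\epsilon_t=2^{-t-1}\epsilon$ and
\[
\hat z_t=z'_t+\sum_{i<t}\epsilon_iz^e_{t-1-i},\qquad\hat\gamma_t=\gamma'_t+\sum_{i<t}\epsilon_i\gamma^e_{t-1-i}.
\]
Then $\hat z_0=\pi x_0$ and $(\hat\gamma_t,\hat z_{t+1}-\epsilon_te)\in H(\hat z_t)$. If $\pi x(t)\le\hat z_t$, then $H(\hat z_t)\subseteq H(\pi x(t))$. So (b) provides an admissible $u(t)$ with
\[
c(t)\le\hat\gamma_t+\epsilon_t,\qquad\pi x(t+1)\le\hat z_{t+1}.
\]
By induction this defines a trajectory from $x_0$. Since $q\in\Phi$, it satisfies
\[
S_k\le S_k(\omega')+\epsilon+\sum_{i<k}\epsilon_iS_{k-1-i}(\omega^e).
\]
Averaging gives $M_N\le M_N(\omega')+\epsilon(1+C)$. Therefore
\[
V^+(x_0)\le p^\top x_0+3\epsilon(1+C),
\]
and the lemma follows since $C$ does not depend on $\epsilon$.
\end{proof}

\end{document}
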